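# CHOOSING RANK WEIGHTS FROM THE DATA IN KERNEL ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A rank weighted kernel density estimator smooths the $i$th smallest observation with its own bandwidth $h_i$. Kaukis (2016) proposed such estimators and asked how the weights could be chosen from the data. This work treats the case where $h_1,\dots,h_n$ are completely unrestricted. For a class of kernels that includes the normal kernel, a randomized cross-validation rule is constructed whose root mean integrated squared error exceeds that of the best weights by at most $7n^{-1/4}\log^5 n$. This holds for all large $n$ and every density bounded by $\log n$, with no smoothness or tail condition. No estimator can improve the exponent $1/4$ uniformly, even if the error of the best weights is multiplied by an arbitrary constant.

The guarantee depends on the use of ranks: when the bandwidth is an arbitrary function of the observation, no uniform remainder tending to zero is possible. The same failure is proved, for the normal kernel and suitable discrete errors, for the Nadaraya-Watson estimator with weights depending on both the predictor rank and the response rank. The selection rule is not claimed to be computationally efficient.

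# CHAPTER I

# LITERATURE REVIEW

## 1.1 Rank Weighted Kernel Estimation

Let $X_1,\dots,X_n$ be independent with density $f$, distribution function $F$ and order statistics $X_{(1)}<\dots<X_{(n)}$. For a kernel $K$, write $K_s(z)=s^{-1}K(z/s)$.

Kaukis (2016) smoothed $X_{(i)}$ with bandwidth $h\sqrt i$, and found by simulation that this can improve on the standard estimator for right skewed densities. His closing section replaces $1/\sqrt i$ by a general weight $\psi(i)$, and suggests a regression estimator with a weight $\psi(R_i,S_i)$ depending on the ranks of both variables. It leaves open how a nearly optimal $\psi$ could be found from the data.

With $h_i=h/\psi(i)$, the general density estimator is

$$\hat f_{\mathbf h}(x)=\frac1n\sum_{i=1}^n K_{h_i}(x-X_{(i)}),\qquad \mathbf h\in(0,\infty)^n. \tag{I.1}$$

Let $\|\cdot\|$ be the $L^2$ norm and $MISE(\hat f)=\mathrm E\|\hat f-f\|^2$. The benchmark is the error of the best nonrandom weights, chosen with knowledge of $f$:

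$$M_n(f)=\inf_{\mathbf h\in(0,\infty)^n}MISE(\hat f_{\mathbf h}). \tag{I.2}$$

## 1.2 Bandwidth Selection

For a single bandwidth, Stone (1984) proved that the least squares cross-validation of Rudemo (1982) and Bowman (1984) is asymptotically optimal for every bounded density. Devroye and Lugosi (2001) give $L^1$ guarantees for bandwidths described by a few parameters. Finite sample oracle inequalities are given by Rigollet and Tsybakov (2007), Goldenshluger and Lepski (2011), and Lerasle, Magalhães, and Reynaud-Bouret (2016). Arguments that pay for the number of candidates give nothing for (I.2), since two bandwidth values already produce $2^n$ candidates.

Estimators with one bandwidth per observation go back to Breiman, Meisel, and Purcell (1977) and Abramson (1982). Hall (1992) and Giné and Sang (2010) study data-based versions of prescribed bandwidth laws. Sain and Scott (1996) cross-validate a piecewise constant bandwidth function.

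The closest earlier result on an unrestricted family is negative. Devroye and Lugosi (2000) let the bandwidth depend on the point of estimation. They showed that for every selector there is a density for which the ratio of its $L^1$ error to the optimal error is unbounded.

The present work shows that unrestricted rank weights can be tuned, and finds the price up to a logarithmic factor. The table gives the smallest uniform remainder in root MISE, under the kernel assumptions of Chapter II. The lower bounds allow any constant in front of the benchmark.

| Problem | Bandwidth is any function of | Remainder | Result |
|---|---|---|---|
| Bounded densities | the rank | $n^{-1/4}$, up to logarithms | Theorems 2.2.3, 2.3.1 |
| Bounded densities | the observation | does not tend to 0 | Proposition 2.4.1 |
| Regression, normal kernel, suitable discrete errors | both ranks | does not tend to 0 | Theorem 3.1.1 |

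The first line is the main result. The second is a comparison in the spirit of Devroye and Lugosi (2000).

The proof uses the fact that a central rank locates an observation only to within about $\sqrt n$ places. The resulting binomial smoothing of rank scores is classical (Hájek 1968), as is randomized selection (Catoni 2004). Here the bandwidths themselves are not smoothed, because their fine pattern affects the error. Whole patterns are instead shifted at random. This leaves the expected error almost unchanged, while the part of the error that involves $f$ then depends on only about $\sqrt n$ parameters.

## 1.3 Standard Tools

Three published results are used.

1. *Bernstein's inequality* (Boucheron, Lugosi, and Massart 2013). If $\hat P$ is the empirical measure of $m$ independent draws from $P$, then with probability at least $1-2e^{-t}$,
$$|(\hat P-P)u|\le\sqrt{2tPu^2/m}+t\|u\|_\infty/m.$$
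2. *The DKW inequality* (Massart 1990). The empirical distribution function satisfies $\mathrm P(\sup|F_n-F|>t)\le2e^{-2nt^2}$.
3. *Assouad's lemma* (Tsybakov 2009, Section 2.7.2). Let target functions be indexed by $\omega\in\{0,1\}^k$. Suppose that on the $j$th of $k$ disjoint intervals the target depends only on $\omega_j$, and that its two versions there are at squared $L^2$ distance $d$. Suppose that changing one $\omega_j$ changes the law of one observation by a squared Hellinger distance of at most $5/n$, where $n\ge5$. Then every estimator, randomized or not, has $\max_\omega MISE\ge ckd$ for an absolute $c>0$.

# CHAPTER II

# RANK WEIGHTS IN KERNEL DENSITY ESTIMATION

Two assumptions are placed on $K$ throughout this chapter:

1. $K$ is an even, Lipschitz probability density.
2. The restriction of $K$ to $(0,\infty)$ extends analytically to a sector $|\arg z|<\vartheta$, on which $|K(z)|\le C_K(1+|z|)^{-4}$.

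The normal, logistic and Laplace kernels qualify. Compactly supported kernels do not. The letters $C$ and $c$ denote positive constants depending only on $K$. The assumptions and Cauchy's estimate give

$$K_s(z)\le \frac{C}{s+|z|},\qquad |K'(z)|\le \frac{C}{(1+|z|)^5},\qquad |K_s'(z)|\le \frac C{z^2}. \tag{II.1}$$

Put

$$\ell=\log n,\qquad \lambda=n^{-1/4}\ell^5,\qquad s_0=\frac{\|K\|^2}{2n\ell},\qquad \mathcal H=[s_0,n]\cap n^{-4}\mathbb Z .$$

In Sections 2.1 and 2.2, $f\le\ell$ and $n$ exceeds a threshold depending only on $K$. The variables $U_i=F(X_i)$ are uniform. For a random function $u$, let $\|u\|_*=(\mathrm E\|u\|^2)^{1/2}$. An event is called *likely* if it fails with probability $O(n^{-p})$ for every $p$, uniformly in $f$. For a signed measure $q$ on $\mathcal H$, write $K_q=\sum_sq(s)K_s$ and $|q|=\sum_s|q(s)|$.

## 2.1 Statistical Properties

The first three lemmas restrict the range of the bandwidths and measure the effect of changing them.

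**Lemma 2.1.1.** *For every $\mathbf h\in(0,\infty)^n$ there is a nonrandom $\mathbf h'\in\mathcal H^n$ with $\|\hat f_{\mathbf h'}-f\|\le\|\hat f_{\mathbf h}-f\|+Cn^{-1/2}$.*

*Proof.* Let $u$ be a term $n^{-1}K_{h_i}(\cdot-X_{(i)})$ with $h_i<s_0$, and let $T\ge0$ be the sum of any other terms. Then

$$\|T+u-f\|^2-\|T-f\|^2\ge\|u\|^2-2\int uf\ge\frac{\|K\|^2}{n^2h_i}-\frac{2\ell}n\ge0 .$$

These terms can therefore be deleted one at a time without increasing the error. Next delete the terms with $h_i>n$, and restore all deleted terms with bandwidth $n$. Each of these two operations moves the estimate by at most $\|K\|n^{-1/2}$. Finally, $\|\partial_sK_s\|\le Cs^{-3/2}$, so rounding to $\mathcal H$ moves it by at most $Cs_0^{-3/2}n^{-4}$. □

**Lemma 2.1.2.** *There is a linear space $\mathcal K$ of bounded, square integrable functions, of dimension at most $C\ell^2$, such that every $K_s$ with $s\in\mathcal H$ has an approximation $\tilde K_s\in\mathcal K$ with $\|K_s-\tilde K_s\|_\infty+\|K_s-\tilde K_s\|\le n^{-2}$.*

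*Proof.* Choose $\rho\le1/4$ so that the disc $|\zeta-1|\le2\rho$ lies in the sector. For $b>0$ and real $z$, the function $\zeta\mapsto(\zeta/b)K(\zeta|z|/b)$ is analytic on this disc and bounded there by $Cb^{-1}(1+|z|/b)^{-4}$. For real $\zeta$ it equals $K_{b/\zeta}(z)$.

On $|\zeta-1|\le\rho$, its Taylor polynomial of degree $\lceil6\ell\rceil$ has error at most $Cn^{-4}b^{-1}(1+|z|/b)^{-4}$. Let $b$ run through the $O(\ell)$ values $s_0(1+\rho)^j$ needed to cover $[s_0,n]$. Take $\mathcal K$ to be the span of the Taylor coefficients, viewed as functions of $z$. □

**Lemma 2.1.3.** *Let $\Lambda=\sup_xn^{-1}\sum_i\max_{s\in\mathcal H}K_s(x-X_i)$. Then $\Lambda\le Cn\ell$ always, and $\Lambda\le C\ell^3$ is likely. For any signed measures $q_i$ on $\mathcal H$,*

$$\Big\|\frac1n\sum_iK_{q_i}(\cdot-X_i)\Big\|^2\le\frac\Lambda n\sum_i|q_i|^2. \tag{II.2}$$

*Proof.* The first bound follows from (II.1).

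An interval $[j/n,(j+2)/n]$ contains more than $\ell$ of the $U_i$ with probability at most $(2e/\ell)^\ell$. Since $f\le\ell$, it is likely that no interval of length $1/(n\ell)$ contains more than $\ell$ of the $X_i$. On this event, the distance $d_j$ from any $x$ to its $j$th nearest observation satisfies

$$j\le\ell(1+2n\ell d_j)\le Cn\ell^2(s_0+d_j).$$

Then (II.1) gives $\Lambda\le C\ell^2\sum_{j\le n}1/j\le C\ell^3$.

For (II.2), note that $|K_{q_i}|\le|q_i|K_{p_i}$ for some probability measures $p_i$. By the Cauchy-Schwarz inequality, the squared average at $x$ is at most $\Lambda n^{-1}\sum_i|q_i|^2K_{p_i}(x-X_i)$. Integrating finishes the proof. □

By the first bound, the complement of a likely event contributes $O(n^{-1})$ to each mean square of a kernel average below. This is used without further comment.

The main construction can now be given. Cut $[0,1]$ at the points $2^{-j}$ and $1-2^{-j}$, for $1\le j\le\log_2\sqrt n$. This produces $O(\ell)$ intervals, called *blocks*. The two end blocks have length less than $2n^{-1/2}$. Every other block $A=(\alpha,\beta]$ is called *inner*, and satisfies

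$$n^{-1/2}\le|A|\le\tfrac14,\qquad \alpha(1-\beta)\ge|A|/2. \tag{II.3}$$

For each block $A$, form a new sample $X^A$. Keep the observations with $U_i\in A$, and replace each of the others by an independent draw from $f$ conditioned on $F(X)\notin A$. Then $X^A$ is again a random sample of size $n$ from $f$.

For $U_i\in A$, let $\sigma(i)$ be the rank of $X_i$ in $X^A$. Given $\mathbf h\in\mathcal H^n$, define

$$\tilde f(x)=\frac1n\sum_{i=1}^nK_{h_{\sigma(i)}}(x-X_i). \tag{II.4}$$

Thus $\tilde f$ uses the original observations, with the bandwidth pattern shifted by a random amount in each block. It depends on $F$ and is used only in the analysis.

**Theorem 2.1.4.** *For every $\mathbf h\in\mathcal H^n$, $\ MISE(\tilde f)\le MISE(\hat f_{\mathbf h})+C\ell^6n^{-1/2}$.*

*Proof.* Let $f^A$ be the estimator (I.1) computed from $X^A$, and let $J_A=\{x:F(x)\in A\}$. These intervals partition the line, and each $f^A$ has the law of $\hat f_{\mathbf h}$. Hence

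$$\sum_A\mathrm E\int_{J_A}(f^A-f)^2=MISE(\hat f_{\mathbf h}). \tag{II.5}$$

Put $w=\ell\sqrt n$. By the DKW inequality and Lemma 2.1.3, it is likely that $|nF(X^A_{(j)})-j|\le w$ for all $A$ and $j$, and that $\tilde f$ and every $f^A$ are bounded by $C\ell^3$. Work on this event.

Call an index $j$ *regular* if $|j-n\gamma|>2w$ for every cut point $\gamma$. At most $C\ell w$ indices are not regular. Let $A(j)$ be the block containing $j/n$. If $j$ is regular, then $F(X^{A(j)}_{(j)})\in A(j)$, so $X^{A(j)}_{(j)}$ is an original observation $X_i$ with $\sigma(i)=j$. Therefore

$$\tilde f-f^A=\frac1n\sum_{j\text{ regular}}\Big[K_{h_j}\big(\cdot-X^{A(j)}_{(j)}\big)-K_{h_j}\big(\cdot-X^A_{(j)}\big)\Big]+r_A,$$

where $\int|r_A|\le C\ell w/n$. The terms with $A(j)=A$ vanish.

Suppose $A(j)$ lies to the left of $A$. Both centers belong to the interval $\{y:|nF(y)-j|\le w\}$, on which $F(y)\le\alpha-w/n$. Since $f\le\ell$, this interval lies to the left of $x_A-n^{-1/2}$, where $x_A=\inf J_A$. No $y$ belongs to more than $2w+1$ of these intervals. By (II.1), the total contribution of such terms at $x\in J_A$ is at most

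$$\frac{2w+1}n\int_{-\infty}^{x_A-n^{-1/2}}\frac{C\,dy}{(x-y)^2}\le\frac{Cw}{n\,(n^{-1/2}+x-x_A)}$$

in absolute value. The terms to the right of $A$ are handled in the same way.

The function $W=\tilde f+f^A-2f$ satisfies $\|W\|_\infty\le C\ell^3$ and $\int|W|\le4$. Splitting the integral at distance one from $x_A$ gives

$$\int\frac{|W(x)|}{n^{-1/2}+|x-x_A|}\,dx\le C\ell^4.$$

It follows that

$$\Big|\int_{J_A}(\tilde f-f)^2-\int_{J_A}(f^A-f)^2\Big|\le\int_{J_A}|\tilde f-f^A|\,|W|\le \frac{C\ell^4w}{n}.$$

Sum over the $O(\ell)$ blocks, take expectations, and use (II.5). □

## 2.2 Bandwidth Selection

Split the unordered sample into the halves $I_1=\{1,\dots,\lfloor n/2\rfloor\}$ and $I_2=\{1,\dots,n\}\setminus I_1$. Let $P_a$ be the empirical measure of half $a$, and let $X^a_{(j)}$ be its order statistics. Define $\mathcal U_a$ as the set of functions

$$u(x)=\frac2n\sum_j\kappa_j(x-X^a_{(j)}),\qquad \|u\|_\infty<\ell^4,$$

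where the indices are divided into at most $\ell\sqrt n$ intervals, and on each interval $j\mapsto\kappa_j$ is a polynomial of degree at most $\ell$ with coefficients in $\mathcal K$. The class $\mathcal U_a$ depends on half $a$ only.

For a probability distribution $\Pi$ on $\mathcal H^n$, put

$$\bar f_\Pi=\sum_{\mathbf h}\Pi(\mathbf h)\hat f_{\mathbf h},\qquad V_\Pi=\sum_{\mathbf h}\Pi(\mathbf h)\|\hat f_{\mathbf h}-\bar f_\Pi\|^2 .$$

A *candidate* is a triple $(\Pi,u_1,u_2)$ with $u_a\in\mathcal U_a$, whose average $u=(u_1+u_2)/2$ satisfies $\|\bar f_\Pi-u\|<\lambda$. Its score is

$$CV=V_\Pi+\|u\|^2-P_2u_1-P_1u_2+\lambda\|u_1-u_2\|. \tag{II.6}$$

**The selector.** Take a candidate $(\hat\Pi,\hat u_1,\hat u_2)$ whose score is within $\lambda^2$ of the infimum, and draw $\hat{\mathbf h}$ from $\hat\Pi$. If there is no candidate, set every bandwidth equal to $n$.

The selector uses only the data and $K$. The constraints are strict and everything is continuous in finitely many real parameters, so the choice can be made measurably among candidates with rational parameters. Below, $MISE$ includes the expectation over the final draw.

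The next lemma shows that every bandwidth vector, however irregular, gives rise to a candidate after the shifts in (II.4).

**Lemma 2.2.1.** *Fix $\mathbf h\in\mathcal H^n$. Let $\Pi^*$ be the conditional law, given the data, of the vector of bandwidths that $\tilde f$ assigns to the order statistics. On a likely event $\Omega$ there is a candidate $(\Pi^*,u_1^*,u_2^*)$, and*

$$\|(u_1^*-u_2^*)1_\Omega\|_*\le2\|\tilde f-f\|_*+\lambda .$$

*Proof.* The proof has four steps.

*Step 1: the averaged bandwidth distributions are smooth.* Let $N_A$ be the number of observations in block $A$, and let $t_i$ be the rank of $X_i$ within its block. For $U_i\in A$,

$$\sigma(i)=t_i+Z_A,\qquad Z_A\mid\text{data}\sim\text{Binomial}\Big(n-N_A,\frac{\alpha}{1-|A|}\Big).$$

Set $h_j=n$ for $j\notin\{1,\dots,n\}$. For $t\in\mathbb Z$, let $p_A(t)$ be the conditional law of $h_{t+Z_A}$. Then

$$\bar f_{\Pi^*}=\frac1n\sum_i\xi_i,\qquad \xi_i=K_{p_A(t_i)}(\cdot-X_i).$$

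For an inner block put $\nu=\nu_A=\sqrt{n|A|}$, so that $\nu\ge n^{1/4}$ and $\sum_A\nu_A\le C\sqrt n$. Divide the block into $\lceil\nu\rceil$ equal *cells*. Each cell has an expected count between $\nu/2$ and $\nu$.

Let $\Omega$ be the event that $\Lambda\le C\ell^3$, that $N_A\le2n|A|$ for every block, and that

$$\big|\#\{i\in I_a:\gamma<U_i\le y\}-n(y-\gamma)/2\big|\le\ell\sqrt\nu \tag{II.7}$$

for both halves, every cell $(\gamma,\gamma']$, and every $y$ in that cell. This event is likely by Lemma 2.1.3 and Bernstein's inequality. For (II.7), apply the inequality on a grid of step $1/n$ and use monotonicity between grid points.

On $\Omega$, (II.3) shows that $Z_A$ has conditional variance at least $\nu^2/4$. For $1\le r\le\ell+1$, it is therefore a sum of $r$ independent binomial variables, each of variance at least $\nu^2/(8r)$. A binomial mass function with variance $v$ is unimodal and bounded by $Cv^{-1/2}$, so its absolute first differences sum to at most $2Cv^{-1/2}$. Placing one forward difference $\nabla$ on each convolution factor gives

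$$|\nabla^rp_A(t)|\le(C\sqrt r/\nu)^r\quad\text{for all }t. \tag{II.8}$$

*Step 2: two substitutes for the rank.* Suppose $i\in I_a$ and $U_i$ lies in the cell $(\gamma,\gamma']$ of $A$. Let $\tau=\#\{j:\alpha<U_j\le\gamma\}$ and define

$$t_i'=\tau+2\,\#\{j\in I_a:\gamma<U_j\le U_i\},\qquad t_i''=\tau+\lfloor n(U_i-\gamma)\rfloor .$$

Define $\xi_i'$ and $\xi_i''$ like $\xi_i$, with these values in place of $t_i$. In the end blocks set $\xi_i'=\xi_i''=0$.

On $\Omega$, both substitutes are within $5\ell\sqrt\nu$ of $t_i$. By (II.8) with $r=1$, they change $p_A(t_i)$ by at most $C\ell\nu^{-1/2}$. An inner block holds at most $2\nu^2$ observations, and the end blocks together hold at most $8\sqrt n$. The squared changes thus sum to at most $C\ell^2\sqrt n$. By (II.2), on $\Omega$ and for any signs $e_i$,

$$\Big\|\frac1n\sum_ie_i(\xi_i-\xi_i')\Big\|^2+\Big\|\frac1n\sum_ie_i(\xi_i-\xi_i'')\Big\|^2\le C\ell^5n^{-1/2}=o(\lambda^2). \tag{II.9}$$

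*Step 3: the candidate.* Work on $\Omega$. Within a cell, $t_i'-\tau$ lies in $[0,2\nu]$ and is an affine function of the rank of $X_i$ in its own half. Take $r=\lfloor\ell\rfloor+1$. By Newton's forward difference formula and (II.8), for integers $0\le t\le2\nu$,

$$\Big|p_A(\tau+t)-\sum_{m<r}\binom tm\nabla^mp_A(\tau)\Big|\le\binom tr\Big(\frac{C\sqrt r}\nu\Big)^r\le\Big(\frac{2eC}{\sqrt r}\Big)^r\le n^{-4}.$$

In $(2/n)\sum_{i\in I_a}\xi_i'$, replace $p_A$ on each cell by this polynomial, and replace each $K_s$ by $\tilde K_s$. Call the result $u_a^*$. The replacements cost $O(n^{-2})$ in both the supremum and $L^2$ norms.

There are at most $C\sqrt n$ cells, and $\|u_a^*\|_\infty\le2\Lambda+1<\ell^4$. Hence $u_a^*\in\mathcal U_a$. By (II.9) with all signs positive, $(\Pi^*,u_1^*,u_2^*)$ is a candidate.

*Step 4: the difference between the halves.* Now let $e_i=1$ on $I_1$ and $e_i=-1$ on $I_2$, and put

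$$T_+=\frac1n\sum_i\xi_i'',\qquad T_-=\frac1n\sum_ie_i\xi_i''.$$

Let $\mathcal N$ record the cell or end block of every observation. It determines every $p_A$ and every $\tau$. Given $\mathcal N$, the $\xi_i''$ are therefore independent, and identically distributed within each cell. In particular,

$$\|T_--\mathrm E[T_-|\mathcal N]\|_*=\|T_+-\mathrm E[T_+|\mathcal N]\|_*\le\|T_+-f\|_* .$$

Let $\eta_i$ be the average of the signs $e_j$ over the observations in the cell of $X_i$, with $\eta_i=0$ in the end blocks. Then

$$\mathrm E[T_-|\mathcal N]=\mathrm E\Big[\frac1n\sum_i\eta_i\xi_i''\,\Big|\,\mathcal N\Big].$$

Always $|\eta_i|\le1$, and on $\Omega$, (II.7) gives $|\eta_i|\le C\ell\nu^{-1/2}$. Jensen's inequality and (II.2) show, as in Step 2, that $\|\mathrm E[T_-|\mathcal N]\|_*=o(\lambda)$. Combining these bounds with (II.9),

$$\|(u_1^*-u_2^*)1_\Omega\|_*\le2\|T_-\|_*+o(\lambda)\le2\|T_+-f\|_*+o(\lambda)\le2\|\bar f_{\Pi^*}-f\|_*+o(\lambda).$$

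Since $\bar f_{\Pi^*}$ is the conditional mean of $\tilde f$, Jensen's inequality finishes the proof. □

**Lemma 2.2.2.** *Let $P$ be the law with density $f$. It is likely that, for $a=1,2$ and all $u\in\mathcal U_a$,*

$$|(P_{3-a}-P)(u-f)|\le\lambda\|u-f\|+\lambda^2/2 .$$

*Proof.* Condition on half $a$. There are at most $n^{\ell\sqrt n}$ choices of intervals, and each gives a linear space of dimension at most $C\ell^4\sqrt n$. By the volume bound for balls in a finite dimensional normed space, $\mathcal U_a$ has a supremum norm net of radius $1/n$ with at most $\exp(C\ell^5\sqrt n)$ elements.

Apply Bernstein's inequality on the other half to each element, with $t$ a sufficiently large multiple of $\ell^5\sqrt n$. Passing from the net to all of $\mathcal U_a$ gives the likely bound

$$|(P_{3-a}-P)(u-f)|\le C\ell^{5/2}n^{-1/4}\sqrt{P(u-f)^2}+C\ell^9n^{-1/2}.$$

Finally, $P(u-f)^2\le\ell\|u-f\|^2$. □

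**Theorem 2.2.3.** *Let $K$ satisfy assumptions 1 and 2. There is an $n_0$, depending only on $K$, such that for all $n\ge n_0$ and every density $f\le\log n$,*

$$MISE(\hat f_{\hat{\mathbf h}})^{1/2}\le M_n(f)^{1/2}+7n^{-1/4}\log^5n .$$

*Proof.* Fix $\mathbf h\in\mathcal H^n$ and put $\epsilon=\|\tilde f-f\|_*$. Let $\Omega'$ be the intersection of the events in Lemmas 2.2.1 and 2.2.2. For a candidate, define

$$L^2=V_\Pi+\|u-f\|^2,\qquad Q^2=\sum_{\mathbf h'}\Pi(\mathbf h')\|\hat f_{\mathbf h'}-f\|^2=V_\Pi+\|\bar f_\Pi-f\|^2 .$$

The constraint on candidates gives $|L-Q|\le\lambda$.

The number $b=\|f\|^2+(P_1-P)f+(P_2-P)f$ is the same for all candidates. Expanding (II.6) gives

$$CV+b=L^2+\lambda\|u_1-u_2\|-(P_2-P)(u_1-f)-(P_1-P)(u_2-f).$$

Also $\|u_1-f\|+\|u_2-f\|\le2L+\|u_1-u_2\|$. On $\Omega'$, every candidate therefore satisfies

$$(L-\lambda)^2-2\lambda^2\le CV+b\le(L+\lambda)^2+2\lambda\|u_1-u_2\|.$$

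Apply the left inequality to the selected candidate, and the right inequality to the candidate of Lemma 2.2.1. On $\Omega'$,

$$(\hat L-\lambda)^2\le(Q^*+2\lambda)^2+2\lambda\|u_1^*-u_2^*\|+3\lambda^2 .$$

Since $\mathrm E(Q^*)^2=\epsilon^2$,

$$\mathrm E\big[(\hat L-\lambda)^21_{\Omega'}\big]\le(\epsilon+2\lambda)^2+2\lambda(2\epsilon+\lambda)+3\lambda^2\le(\epsilon+4\lambda)^2 .$$

The conditional mean of $\|\hat f_{\hat{\mathbf h}}-f\|^2$ given the data is $\hat Q^2$, and $\hat Q\le|\hat L-\lambda|+2\lambda$. Thus

$$MISE(\hat f_{\hat{\mathbf h}})^{1/2}\le\epsilon+6\lambda+o(\lambda).$$

By Theorem 2.1.4, $\epsilon\le MISE(\hat f_{\mathbf h})^{1/2}+o(\lambda)$. All $o(\lambda)$ terms are uniform in $f$ and $\mathbf h$. Minimizing over $\mathcal H^n$ and applying Lemma 2.1.1 completes the proof. □

By Jensen's inequality, the nonrandomized density estimate $\bar f_{\hat\Pi}$ satisfies the same bound.

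## 2.3 Optimality of the Remainder

The following lower bound applies to all estimators, whether or not they have the form (I.1).

**Theorem 2.3.1.** *Let $K$ satisfy assumptions 1 and 2, let $n$ be large, and let $k$ be an integer with $n^{2/5}\le k\le n^{1/2}$. For every estimator $\hat f$ there is a density $f\le1$ with*

$$M_n(f)\le Ck^3/n^2\qquad\text{and}\qquad MISE(\hat f)\ge ck/n .$$

*Consequently, for every $\Gamma\ge1$ there is a $c_\Gamma>0$ such that, for all large $n$,*

$$\inf_{\hat f}\sup_{f\le1}\Big[MISE(\hat f)^{1/2}-\Gamma M_n(f)^{1/2}\Big]\ge c_\Gamma n^{-1/4}.$$

*Proof.* Fix a $C^2$ density $f_0\le1/2$ that is supported on $[-1,2]$ and equals $1/2$ on $[0,1]$. Fix a nonzero $C^2$ function $\varphi$ supported in $[0,1]$, with $0\le\varphi\le1$. For any $k\le n/4$, put $\theta=\sqrt{k/n}$. For $\omega\in\{0,1\}^k$, define

$$v(x)=\theta\sum_{j=0}^{k-1}\varphi(2kx-2j-\omega_j),\qquad f=f_\omega=(1-m)f_0+v,$$

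where $m=\int v$ does not depend on $\omega$. Then $f\le1$ everywhere and $f\ge1/4$ on $[0,1]$.

Changing one $\omega_j$ moves $f$ by a squared $L^2$ distance $\|\varphi\|^2/n$, and by a squared Hellinger distance of at most $4/n$. Assouad's lemma gives

$$\max_\omega MISE(\hat f)\ge c\theta^2. \tag{II.10}$$

Next, consider an estimator that gives some observations a narrow bandwidth $s_1$ and the rest the bandwidth $s_2=n^{-1/5}\ge s_1$. Let $nV_n(x)$ count the narrow observations in $(-\infty,x]$. Put $V(x)=\int_{-\infty}^xv$ and $W=V_n-V$. The error of this estimator is

$$K_{s_2}*d(F_n-F)+(1-m)(K_{s_2}*f_0-f_0)+(K_{s_1}*v-v)+(K_{s_1}-K_{s_2})*dW .$$

The usual variance and second order bias bounds show that its MISE is at most

$$C\Big(n^{-4/5}+\theta^2(ks_1)^4+\max_{s\in\{s_1,s_2\}}\|K_s*dW\|_*^2\Big). \tag{II.11}$$

To choose the narrow observations by rank, define $H$ by $H(F(x))=V(x)$, and extend it by constants outside $[0,1]$. Since $H'(F(x))=v(x)/f(x)$ on $[0,1]$,

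$$0\le H'\le\min(1,4\theta),\qquad |H''|\le C\theta k.$$

Declare rank $i$ narrow when $\lfloor nH(i/n)\rfloor>\lfloor nH((i-1)/n)\rfloor$. Then $V_n=\lfloor nH(F_n)\rfloor/n$. With $D=F_n-F$, it follows that

$$|W(x)-W(y)|\le4\theta|D(x)-D(y)|+C\theta k|x-y|\,|D(y)|+2/n .$$

Here $\mathrm E(D(x)-D(y))^2\le|x-y|/n$ and $\mathrm ED(y)^2\le1/n$. Also $W$ is constant on each side of $[-1,2]$. Hence

$$\|W(\cdot-t)-W\|_*\le C(1+|t|)^{1/2}\Big(\theta\sqrt{|t|/n}+\theta k|t|/\sqrt n+1/n\Big).$$

Now $K_s*dW=\int K_s'(t)\,[W(\cdot-t)-W]\,dt$. Minkowski's inequality and (II.1) give, for $s\le1$,

$$\|K_s*dW\|_*^2\le C\Big(\frac{\theta^2}{ns}+\frac{\theta^2k^2}n+\frac1{n^2s^2}\Big).$$

Take $s_1=k^{-3/2}$. For $k\ge n^{2/5}$, every term of (II.11) is at most $Ck^3/n^2$. Together with (II.10), this proves the first statement.

For the second, take $k=\lfloor\delta\sqrt n\rfloor$. The difference of the root errors is at least $(c\delta^{1/2}-C\Gamma\delta^{3/2})n^{-1/4}$. The coefficient is positive for a small enough $\delta$. □

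The choice $k=\lceil n^{2/5}\rceil$ has a separate meaning. Over the densities $f\le1$ for which the best rank weights attain the classical bound $Cn^{-4/5}$, no estimator has worst case MISE of smaller order than $n^{-3/5}$.

## 2.4 Comparison to Bandwidths Indexed by Observations

Let $M_n^{obs}(f)$ be the infimum of the MISE of $n^{-1}\sum_iK_{h(X_i)}(x-X_i)$ over all measurable functions $h>0$.

**Proposition 2.4.1.** *Let $K$ satisfy assumptions 1 and 2. For every $\Gamma\ge1$,*

$$\liminf_{n\to\infty}\ \inf_{\hat f}\sup_{f\le1}\Big[MISE(\hat f)^{1/2}-\Gamma M_n^{obs}(f)^{1/2}\Big]>0 .$$

*Proof.* Use the same densities with $k=\lfloor\delta^2n\rfloor$, so that $\theta\to\delta$. Take $s_1=\theta^{1/5}/k$.

Cut $[0,1]$ into intervals of length $n^{-2}$. In each, choose an initial segment whose $f$-mass equals the $v$-mass of the whole interval. Declare an observation narrow when it lies in one of these segments. Then $|\mathrm EW|\le n^{-2}$, and $\mathrm EW$ vanishes outside $[0,1]$. By independence,

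$$\|K_s*dW\|_*^2\le \frac{C\theta}{ns}+\frac{C}{n^4s^2}.$$

Now (II.11) gives $M_n^{obs}(f_\omega)\le C\delta^{14/5}+o(1)$, while (II.10) gives the lower bound $c\delta^2-o(1)$. Choose $\delta$ small in terms of $\Gamma$. □

# CHAPTER III

# RANK WEIGHTS IN KERNEL REGRESSION

Let $Y_i=g(X_i)+\varepsilon_i$, where the $X_i$ are independent and uniform on $[0,1]$, and the errors are i.i.d. and independent of the $X_i$. Let $R_i$ and $S_i$ be the ranks of $X_i$ and $Y_i$. The second general estimator suggested by Kaukis (2016) can be written as

$$\hat g_h(x)=\frac{\sum_iK_{h(R_i,S_i)}(X_i-x)\,Y_i}{\sum_iK_{h(R_i,S_i)}(X_i-x)},\qquad h:\{1,\dots,n\}^2\to(0,\infty). \tag{III.1}$$

Squared error is now integrated over $[0,1]$, and $M_n^{reg}(g)=\inf_hMISE(\hat g_h)$.

## 3.1 Limits of Bandwidth Selection

One rank distinguishes about $\sqrt n$ positions, so a pair can distinguish about $n$. The proof below uses this to store in the weights more information about $g$ than the sample contains.

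**Theorem 3.1.1.** *Let $K$ be the normal kernel. There is an absolute $c>0$ such that, for every $\Gamma\ge1$, some bounded, symmetric, integer valued error distribution satisfies*

$$\liminf_{n\to\infty}\ \inf_{\hat g}\sup_g\Big[MISE(\hat g)^{1/2}-\Gamma M_n^{reg}(g)^{1/2}\Big]\ge c .$$

*The supremum is over continuous $g:[0,1]\to[0,2]$ for which the responses have no ties, and $\hat g$ may use the error distribution.*

*Proof.* Fix an integer $B\ge3$ and let

$$\mathrm P(\varepsilon=j)=p_j=B^{-1}\cos^2\Big(\frac{\pi j}{2B}\Big),\qquad |j|\le B.$$

Then $p_j\le p_0=1/B$, and $\sum_j(\sqrt{p_j}-\sqrt{p_{j+1}})^2\le5/B^2$. Constants in this proof do not depend on $B$.

Put $k_1=\lceil\sqrt{n/B}\,\rceil$, $k_2=\lceil\sqrt{n/B^3}\,\rceil$ and $k=k_1k_2$. For large $n$, $n/B^2\le k\le2n/B^2$. Divide $[0,1]$ into $k$ equal cells. For each $\{0,1\}$-valued function $\omega$ that is constant on cells, let

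$$g_\omega(x)=\omega(x)+\{k_1x\}/B,$$

where braces denote the fractional part. Changing $\omega$ on one cell gives a squared $L^2$ distance $1/k$ and a squared Hellinger distance of at most $5/(kB^2)\le5/n$. By Assouad's lemma, every estimator has $\max_\omega MISE\ge c_0$ for an absolute $c_0>0$.

Next it is shown that

$$\limsup_{n\to\infty}\max_\omega M_n^{reg}(g_\omega)\le CB^{-1/4}. \tag{III.2}$$

The response has a continuous distribution function $G$, and $\{Y\}=\{k_1X\}/B$. The cell of $X$ is therefore determined by $\lfloor k_1X\rfloor$ and $\lfloor k_2B\{Y\}\rfloor$. Moreover, $\varepsilon=0$ exactly when $\lfloor Y\rfloor$ equals the value of $\omega$ on that cell.

Cut the unit square by vertical lines at $j/k_1$, for $0\le j\le k_1$. Cut it also by horizontal lines at $G(z+j/(k_2B))$, for $z\in\{0,1\}$ and $0\le j\le k_2$. There is a union $E$ of the resulting rectangles, lying between the heights $G(0)$ and $G(2)$, such that almost surely

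$$\varepsilon=0\iff(X,G(Y))\in E .$$

Call observation $i$ *retained* if $(R_i/n,S_i/n)\in E$ or $S_i=\lceil nG(1)\rceil$. The second condition ensures that some observation is retained. Call an observation *misclassified* if it is retained with $\varepsilon_i\ne0$, or not retained with $\varepsilon_i=0$.

Given $(X_i,Y_i)$, both $R_i/n-X_i$ and $S_i/n-G(Y_i)$ have second moment at most $1/n$. By Chebyshev's inequality, a given horizontal line lies between $S_i/n$ and $G(Y_i)$ with probability at most

$$\int\min\{1,(nt^2)^{-1}\}\,dt=4/\sqrt n.$$

The same bound holds for a vertical line lying between $R_i/n$ and $X_i$. If no horizontal line intervenes, a vertical line matters only when $0\le Y_i<2$. That event has probability at most $2/B$ given the predictors. Thus

$$\mathrm P(i\text{ is misclassified})\le \frac{C(k_2+k_1/B)}{\sqrt n}+\frac1n\le CB^{-3/2}. \tag{III.3}$$

Give retained observations bandwidth $s_1$ and all others bandwidth $s_2$. This rule has the form (III.1). Let $s_2\to\infty$ and then $s_1\to0$. For almost every $x$, the estimate converges to the response of the nearest retained observation. The errors are bounded by $B+2$, so the MISE of this limit is an upper bound for $M_n^{reg}(g_\omega)$.

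Both $G(0)-G(-1)$ and $G(3)-G(2)$ are at least $p_2>0$. By the DKW inequality, with probability tending to one uniformly in $\omega$, all retained responses lie in $[-1,3]$. The limit estimate then has error at most 3.

Put $\rho=B^{5/4}/n$. The error at $x$ is at most $1/B$ unless one of the following occurs:

1. $x$ is within $\rho$ of a cell boundary.
2. No observation within $\rho$ of $x$ has $\varepsilon_i=0$.
3. Some observation within $\rho$ of $x$ is misclassified.

By (III.3), the expected length of the set of such $x$ is at most

$$2k\rho+e^{-2B^{1/4}}+2\rho n\cdot CB^{-3/2}\le CB^{-1/4}.$$

This proves (III.2).

Finally, make each $g_\omega$ continuous by linear interpolation across its jumps, with nonzero slopes, on intervals of total length at most $n^{-2}$. This changes the law of the sample by at most $1/n$ in total variation. The estimators (III.1) are bounded, and an arbitrary estimator may be truncated to $[0,2]$ without increasing its error. Both risk bounds therefore change by $o(1)$. Choose $B$ so that $\Gamma^2CB^{-1/4}\le c_0/4$, and take $c=\sqrt{c_0}/2$. □

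# CHAPTER IV

# CONCLUSIONS AND FUTURE WORK

## 4.1 Conclusions

The two selection problems posed by Kaukis (2016) have opposite answers. For bounded densities and the kernels of Chapter II, all $n$ rank weights can be chosen from the data. The leading constant is one, and the uniform cost in root MISE is $n^{-1/4}$ up to logarithms. For regression with the normal kernel and weights depending on both ranks, no fixed leading constant gives a vanishing uniform cost for all bounded error distributions.

The results also identify something that ranks provide and observations do not. The ranks are functions of the sample, so they add no information. However, their sampling noise limits how much detail about $f$ a bandwidth rule can exploit, and this makes the best rank rule a benchmark that the data can approach.

## 4.2 Future Work

For a smooth density, the remainder in Theorem 2.2.3 is larger than $M_n(f)^{1/2}$, so the theorem does not give an error ratio tending to one there. The lower bounds are worst case statements whose hard examples change with $n$. It would be useful to find the best attainable error for each size of $M_n(f)$, and in particular to decide whether the order $n^{-3/5}$ in Section 2.3 is attained.

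The selector searches over distributions on $\mathcal H^n$, and no efficient algorithm is given. The power of the logarithm has not been optimized. Compactly supported kernels, $L^1$ error, and regression weights that depend on a single rank remain open.
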